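# Minimax switching of an $M/G/\infty$ queue when only the mean service time is known

Claude

*Autonomous unpublished manuscript*

#### Abstract

The whole capacity of an $M/G/\infty$ queue can be switched on and off, interrupted services are resumed, and there are holding, running and switching costs. We ask how to control the queue when the service-time distribution is known only through its mean. Among all policies that do not see service times in advance, the worst-case average cost is minimized either by always running the system or by an explicit $(M,N)$-policy, in which $N-M$ is an economic order quantity. Knowing the distribution would not improve the worst case. We also compare costs net of the unavoidable cost of holding customers during service. At every load and for every distribution, the minimax policy is within a factor $\sqrt3$ of optimal. The policy that is optimal for exponential service at most doubles its cost under any other distribution with the same mean. Both constants are sharp.

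## I. Introduction

Customers arrive at an infinite-server queue in a Poisson stream of rate $\lambda$. Their service times are independent, with distribution $G$ and mean $1/\mu$, and $\rho=\lambda/\mu$. A controller may stop and restart all the servers together, and a stopped service continues from where it was interrupted. Each customer in the system costs $h$ per unit time, running the system costs $c$ per unit time, and a start-up and a shut-down together cost $s$.

Feinberg and Zhang [5], [6] solved the average-cost problem for exponential $G$. Either it is optimal to run the system all the time, or some $(M,N)$-policy is optimal. Such a policy stops the servers when at most $M$ customers remain and restarts them when $N$ are present. For a single server, the optimal policy depends on $G$ only through its mean [8], so assuming exponential service does no harm. With infinitely many servers, the shape of $G$ matters. What should the controller do if only the mean is known?

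We answer this question exactly. Let $Q$ be a Poisson random variable with mean $\rho$, and put

$$
\theta_M=P(Q>M\mid Q\ge M),\qquad g(n)=\frac{\lambda s}{n}+\frac{h(n-1)}2 . \tag{1}
$$

The least average cost that can be guaranteed for all $G$ with mean $1/\mu$, without seeing service times in advance, is

$$
h\rho+\min\Big\{c,\ \inf_{M\ge0,\ n\ge1}\big[\theta_Mc+(1-\theta_M)(hM+g(n))\big]\Big\}.
$$

It is guaranteed by always running the system or by an $(M,M+n)$-policy (Theorem 3). The two thresholds can be chosen one after the other: the gap $n$ minimizes $g$, so it is about $\sqrt{2\lambda s/h}$ whatever $c$ and $\mu$ are. A controller who knows $G$ and tracks the attained service of every customer cannot guarantee less.

The formula has an intuitive explanation. In a bad distribution, almost all customers are very short, and a few long ones bring almost all the work. The short customers must be cleared by frequent restarts, at cost $g(n)$ per unit of off time. The long customers are too rare to be batched by these restarts, and they keep the system on for a fraction $\theta_M$ of the time. The main step of the proof is to show that no distribution keeps it on longer.

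The closest earlier work for general service times is that of Browne and Kella [3]. They analyze an $M/G/\infty$ queue whose vacations begin when it empties, and they optimize over $(0,N)$-policies for a given $G$. Distribution-free methods have been used for other queueing questions, such as extremal waiting times [4] and strategic joining [12]. We know of no earlier minimax result for the present model.

Several of our ingredients are classical. The function $g$ is the cost rate of a stochastic clearing system [11]. Lemma 3.4 is a form of the insensitivity of symmetric queues [9], and the balance of residual service times behind it is explained by Zachary [13]. Mixtures of negligible and exponential service times are used to test insensitivity in [2], and hyperexponential distributions serve as hard cases for multiserver queues in [7].

The difficulty is that, for $M>0$, the queue does not regenerate at shut-downs, because partly served customers are carried over. We compare it, path by path, with a queue that receives an extra customer exactly when its size falls to $M$. This gives an upper bound for all $G$ in Section III-B. Section III-C gives a matching lower bound for all policies, and Section III-D identifies the thresholds. Section IV proves the sharp factors $2$ and $\sqrt3$. It also shows that the criterion of [5] for always running the system is necessary and sufficient for every $G$.

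## II. Problem Formulation

Fix $\lambda,\mu,h,c>0$. A start-up costs $s_1\ge0$, a shut-down costs $s_0\ge 0$, and $s=s_0+s_1>0$. Let $\mathcal G$ be the set of all distributions on $(0,\infty)$ with mean $1/\mu$.

Let $X(t)$ be the number of customers at time $t$ and $W(t)$ their total remaining service time. Put $\delta(t)=1$ if the system is on and $\delta(t)=0$ if it is off. These processes are right-continuous, and the system is initially empty and off. Every customer present is served at rate $\delta(t)$.

A *policy* chooses $\delta(t)$, possibly with randomization, from the history up to time $t$, and makes finitely many switches in bounded intervals. The history records when each customer arrived and departed, and hence all attained service times. An *informed policy* also sees each service time when the customer arrives.

Let $U_1(t)$ and $U_0(t)=t-U_1(t)$ be the times spent on and off in $[0,t]$, and let $K(t)$ be the number of start-ups. The cumulative cost is

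$$
C(t)=h\int_0^tX(r)\,dr+cU_1(t)+sK(t)-s_0\delta(t).
$$

Holding customers during their own services costs $h\rho$ per unit time under every policy of finite cost (Lemma 3.1). We subtract this constant and call

$$
u^\pi(G)=\limsup_{t\to\infty}t^{-1}E^\pi_GC(t)-h\rho
$$

the *net cost* of $\pi$. Let $u(G)$ be its infimum over policies and $\tilde u(G)\le u(G)$ its infimum over informed policies.

**Definition 1:** A policy is *minimax* if it minimizes $\sup_{G\in\mathcal G}u^\pi(G)$ over all policies.

**Definition 2:** The *always-on policy* has $\delta\equiv1$. For integers $0\le M<N$, the *$(M,N)$-policy* shuts the system down as soon as $X\le M$ and starts it as soon as $X\ge N$. Its net cost is denoted by $u^{M,N}(G)$.

The always-on policy has net cost $c$ for every $G$. With the notation (1), define

$$
n^*=\min\{n\ge1: hn(n+1)\ge2\lambda s\},\qquad g^*=g(n^*)=\min_{n\ge1}g(n),
$$

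$$
w(M,n)=\theta_Mc+(1-\theta_M)\big(hM+g(n)\big),\qquad w^*=\min\Big\{c,\ \inf_{M\ge0}w(M,n^*)\Big\}.
$$

We also use

$$
a_i=\frac{P(Q>i)}{P(Q=i)}=\sum_{k\ge1}\frac{\rho^k}{(i+1)\cdots(i+k)},\qquad \Phi(x)=\sum_{i\ge0}(x-hi)^+\quad(x\ge0). \tag{2}
$$

Thus $\theta_i=a_i/(1+a_i)$. We write $a_i(\rho')$ and $\theta_i(\rho')$ when $\rho$ is replaced by $\rho'$.

## III. Worst-Case Cost Criterion

### A. Reduction of the Cost and Auxiliary Facts

Let

$$
D(t)=h\int_0^tX(r)(1-\delta(r))\,dr+cU_1(t)+sK(t).
$$

**Lemma 3.1:** For every $G\in\mathcal G$ and every informed policy $\pi$, we have $EC(t)\le ED(t)+h\rho t$. If $u^\pi(G)<\infty$, then $EX(t)=o(t)$, $EW(t)=o(t)$, and

$$
u^\pi(G)=\limsup_{t\to\infty} t^{-1}ED(t).
$$

*Proof:* The work done by time $t$ is $\int_0^tX\delta\,dr$, and the expected work that has arrived is $\rho t$. Hence

$$
EC(t)=ED(t)+h\rho t-hEW(t)-s_0E\delta(t).
$$

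It remains to prove the two estimates when $EC(t)=O(t)$. Fix $\varepsilon\in(0,1)$. For $r\in[(1-\varepsilon)t,t]$ we have $EX(r)\ge EX(t)-\lambda\varepsilon t$, so

$$
h\varepsilon t\,\big(EX(t)-\lambda\varepsilon t\big)\le EC(t).
$$

Thus $\limsup EX(t)/t\le\lambda\varepsilon$, and $EX(t)=o(t)$. If $S$ has distribution $G$, then $EW(t)\le bEX(t)+\lambda tE(S-b)^+$ for every $b>0$. Divide by $t$, let $t\to\infty$, and then let $b\to\infty$. ∎

**Lemma 3.2:** The following properties hold.

(a) The sequence $a_i$ is strictly decreasing and strictly convex, and $(i+1)a_i=\rho(1+a_{i+1})$.

(b) $\theta_i\le\rho/(i+1)$, and $q\theta_i\le\theta_i(q\rho)\le\theta_i$ for $0<q<1$.

(c) $\Phi$ is convex and strictly increasing, $\Phi(0)=0$, and $\Phi(g^*)=\lambda s$. The ratio $\Phi(x)/x^2$ is nonincreasing for $x>0$.

*Proof:* (a) Each term of the series for $a_i$ is strictly decreasing and strictly log-convex in $i$. The recursion is read off the series.

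(b) We have $\theta_i=\rho E[(Q+1)^{-1}\mid Q\ge i]$, which gives the first bound. The conditional law of $Q$ increases with $\rho$ in the likelihood ratio order, so $\theta_i/\rho$ is nonincreasing in $\rho$. Also $\theta_i$ increases with $\rho$, because $a_i$ does.

(c) Convexity and monotonicity are clear. We have

$$
\Phi(x)=\max_{n\ge1}\Big[nx-\frac{hn(n-1)}2\Big]=\lambda s+\max_{n\ge1}n\big(x-g(n)\big), \tag{3}
$$

so $\Phi(g^*)=\lambda s$. On $[h(n-1),hn]$ the maximum is attained at $n$. There the derivative of $\Phi(x)/x^2$ is $n(h(n-1)-x)/x^3\le0$. ∎

### B. An Upper Bound for $(M,N)$-Policies

This subsection bounds the cost of an $(M,N)$-policy uniformly in $G$.

**Theorem 1:** For every $G\in\mathcal G$, the $(M,N)$-policy satisfies

$$
\limsup_{t\to\infty}t^{-1}EU_1(t)\le\theta_M. \tag{4}
$$

If $hM+g(N-M)\le c$, then $u^{M,N}(G)\le w(M,N-M)$.

The proof rests on two lemmas.

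**Lemma 3.3:** Let $\gamma=hM+g(N-M)$. For every $G\in\mathcal G$,

$$
u^{M,N}(G)\le\limsup_{t\to\infty}\big[\gamma+(c-\gamma)\,t^{-1}EU_1(t)\big],
$$

with equality if $G$ has no atoms.

*Proof:* For $0\le i\le N$ let $f(i)=s+\lambda^{-1}\sum_{j=i}^{N-1}(hj-\gamma)$. Then $f(N)=s$ and $f(M)=0$. Since $\gamma>hM$, we have $f(i)\le0$ for $i\le M$. Consider

$$
\Psi(t)=sK(t)+(1-\delta(t))f(X(t)),
$$

where the second term is zero when the system is on.

An arrival that finds the system off with $i$ customers changes $\Psi$ by $f(i+1)-f(i)=(\gamma-hi)/\lambda$. This includes the case $i=N-1$. A shut-down changes $\Psi$ by $f(X)\le0$, and nothing else changes it. Arrivals have rate $\lambda$, so

$$
E\Psi(t)-f(0)\le E\int_0^t(\gamma-hX)(1-\delta)\,dr .
$$

As $f$ is bounded, $ED(t)\le\gamma EU_0(t)+cEU_1(t)+O(1)$.

If $G$ has no atoms, then almost surely no two customers depart together. Every shut-down then occurs at $X=M$, and equality holds. Now apply Lemma 3.1. ∎

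Let $G_e$ be the distribution with density $\mu(1-G(x))$. Call an unordered collection of $M$ residual service times an *equilibrium sample* if it is distributed as $M$ independent draws from $G_e$.

**Lemma 3.4:** Start an always-on queue with an equilibrium sample of $M$ customers and one more customer, whose service time is independent of them and has distribution $G$. Let $B$ be the first time at which at most $M$ customers are present. Then $EB=a_M/\lambda$. At time $B$ exactly $M$ customers are present almost surely, and they form an equilibrium sample.

*Proof:* Construct the stationary $M/G/\infty$ queue on the whole time axis from the Poisson process of pairs (arrival time, service time). At a fixed time the number of customers is distributed as $Q$. Given this number, the residual times are independent with law $G_e$. Almost surely all arrival and departure epochs are distinct, even if $G$ has atoms.

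Call an arrival that finds $M$ customers an *up epoch*, and a departure that leaves $M$ customers a *down epoch*. By the Slivnyak–Mecke theorem [10], given that a customer arrives at time $0$, or given that a customer departs at time $0$, the other customers form a copy of the original Poisson process. This has three consequences:

- Both kinds of epochs have intensity $\lambda P(Q=M)$.
- Under the Palm distribution of the up epochs, the queue after time $0$ is the one described in the lemma.
- Under the Palm distribution of the down epochs, the customers left at time $0$ form an equilibrium sample.

Up and down epochs alternate. For two jointly stationary alternating point processes, Neveu's exchange formula [1, Ch. 1] says that moving the origin to the next point of the second process carries the Palm distribution of the first to that of the second. This proves the claim about the state at time $B$. The Palm inversion formula [1, Ch. 1] gives $P(Q>M)=\lambda P(Q=M)\,EB$. ∎

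*Proof of Theorem 1:* Because arrivals are Poisson, the controlled queue can be built from two independent Poisson streams of rate $\lambda$, each marked with service times. The *on-stream* runs on the clock $U_1$, and the *off-stream* runs on the clock $U_0$. Let $S_1,S_2,\dots$ be the service times in the off-stream and $A_0$ its counting process. Let $\sigma_j$ be the value of $U_1$ when the $j$th off-stream customer arrives, with $\sigma_j=\infty$ if this never happens.

Define a comparison queue that is always on and receives the same on-stream. It starts with an independent equilibrium sample of $M$ customers. A customer with service time $S_1$ is inserted at time $\tau_1=0$. For $k\ge1$, a customer with service time $S_{k+1}$ is inserted at the first time $\tau_{k+1}>\tau_k$ at which the queue size falls to $M$.

By Lemma 3.4 and the strong Markov property, the collections of residual times found by the inserted customers form a Markov chain started in an invariant law. Hence the differences $\tau_{k+1}-\tau_k$ form a stationary sequence with mean $a_M/\lambda$. By Birkhoff's theorem, $\tau_k/k\to\bar B$ almost surely, for a random variable $\bar B$ with $E\bar B=a_M/\lambda$.

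We claim that

$$
\sigma_k\le\tau_k\quad\text{for all }k. \tag{5}
$$

Clearly $\sigma_1=0$. Suppose that $\sigma_j\le\tau_j$ for all $j\le k$, but $\sigma_{k+1}>r:=\tau_{k+1}$. Then the clock $U_1$ passes beyond $r$. At the last time $t$ with $U_1(t)=r$ the system is on, so $X(t)\ge M+1$.

The on-stream customers present at time $t$ are exactly those present in the comparison queue at time $r$. An off-stream customer $j$ present at time $t$ has $j\le k$ and $\sigma_j+S_j>r$. Therefore $\tau_j<r<\tau_j+S_j$, and this customer is also present in the comparison queue. But at time $r$ the comparison queue holds only $M$ customers besides the one being inserted. This contradiction proves (5).

By (5),

$$
U_1(t)\le\sigma_{A_0(U_0(t))+1}\le\tau_{A_0(U_0(t))+1}.
$$

Since $U_0(t)+U_1(t)=t$, it follows that $U_0(t)\to\infty$ and $\limsup U_1(t)/U_0(t)\le\lambda\bar B$ almost surely. Fatou's lemma for bounded variables and Jensen's inequality give

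$$
\limsup_{t\to\infty}\frac{EU_1(t)}t\le E\frac{\lambda\bar B}{1+\lambda\bar B}\le\frac{a_M}{1+a_M}=\theta_M .
$$

This is (4). The cost bound follows from Lemma 3.3. ∎

### C. Nearly Least Favorable Distributions

**Definition 3:** Let $0<p<1$ and $q=1-p$. Under the distribution $H_p$, a customer is *long* with probability $p$ and *short* with probability $q$. Long service times are exponential with mean $q/(p\mu)$, and short ones are exponential with mean $p/(q\mu)$.

Then $H_p\in\mathcal G$, and $H_{1/2}$ is the exponential distribution. This one family is nearly worst for all arrival rates and all costs.

**Theorem 2:** The following statements hold.

(i) For $0<p<1$, every policy $\pi$ satisfies $u^\pi(H_p)\ge(1-p)w^*$.

(ii) If $hM+g(N-M)\le c$, then
$$
\sup_{G\in\mathcal G}u^{M,N}(G)=\lim_{p\to0}u^{M,N}(H_p)=w(M,N-M).
$$

(iii) If $hM+g(N-M)>c$, then $u^{M,N}(G)>c$ for every $G\in\mathcal G$ without atoms.

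Let $L(t)$ be the number of long customers present. In this subsection, put $a_i'=a_i(q\rho)$ and

$$
x_i=E\int_0^tI\{L=i,\ \delta=0\}\,dr,\qquad y_i=E\int_0^tI\{L=i,\ \delta=1\}\,dr .
$$

**Lemma 3.5:** Under $H_p$, every policy of finite cost satisfies $EU_1(t)\ge\sum_ia_i'x_i-o(t)$.

*Proof:* Enlarge the history by the types of the customers who have arrived. The policy does not see service times in advance. So, in the enlarged history, $L$ jumps up at rate $p\lambda$ and down at rate $L\delta\,p\mu/q$. Counting the crossings between $i$ and $i+1$ gives

$$
p\lambda(x_i+y_i)-(i+1)\frac{p\mu}{q}\,y_{i+1}=P(L(t)>i).
$$

Multiply by $a_i'/(p\lambda)$ and use $(i+1)a_i'=q\rho(1+a_{i+1}')$ to obtain

$$
a_i'x_i+a_i'y_i-(1+a_{i+1}')y_{i+1}=\frac{a_i'}{p\lambda}P(L(t)>i).
$$

Summing over $i$ gives

$$
\sum_{i\ge0}a_i'x_i+a_0'y_0-\sum_{i\ge1}y_i\le\frac{a_0'}{p\lambda}EL(t).
$$

The right side is $o(t)$ by Lemma 3.1, and $\sum_{i\ge1}y_i\le EU_1(t)$. ∎

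*Proof of Theorem 2:* (i) We may assume that the cost is finite. While the system is off, let $Z$ be the number of short customers who have arrived in the current off period. Then $X\ge L+Z$. Put $z_i=E\int_0^tI\{Z=i,\ \delta=0\}\,dr$.

In each off period at most one short arrival finds $Z=i$, so $q\lambda z_i\le EK(t)+1$. By convexity, $\Phi(qg^*)\le q\lambda s$. Therefore

$$
\sum_i(qg^*-hi)z_i\le\Phi(qg^*)\frac{EK(t)+1}{q\lambda}\le s\,(EK(t)+1).
$$

Since $\sum_iz_i=\sum_ix_i=EU_0(t)$, we obtain

$$
ED(t)\ge\sum_i(hi+qg^*)x_i+cEU_1(t)-s. \tag{6}
$$

By Lemma 3.2(b), for every $i$,

$$
qw^*\le q\,w(i,n^*)\le\theta_i(q\rho)\,c+\big(1-\theta_i(q\rho)\big)(hi+qg^*).
$$

Multiplying by $1+a_i'$ gives $hi+qg^*-qw^*\ge-a_i'(c-qw^*)$. Substitute this in (6), and use $c\ge qw^*$ and Lemma 3.5:

$$
ED(t)-qw^*t\ge(c-qw^*)\Big(EU_1(t)-\sum_ia_i'x_i\Big)-s\ge-o(t).
$$

Lemma 3.1 now gives (i).

(ii) Under the $(M,N)$-policy, an off period begins with at most $M$ customers. So $L>M$ is possible in an off period only after a long customer has arrived in it. The expected number of long arrivals during off periods in $[0,t]$ is $p\lambda EU_0(t)$. After each of them, the off period ends in expected time at most $N/\lambda$. Hence $\sum_{i>M}x_i\le pN\,EU_0(t)$.

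Since $a_i'$ decreases in $i$, Lemma 3.5 yields

$$
EU_1(t)\ge a_M'(1-pN)\,EU_0(t)-o(t).
$$

The coefficient $a_M'(1-pN)$ tends to $a_M$ as $p\to0$. The equality case of Lemma 3.3 therefore gives $\liminf_{p\to0}u^{M,N}(H_p)\ge w(M,N-M)$. Theorem 1 gives the opposite bound for all $G$.

(iii) With $\gamma=hM+g(N-M)>c$, Lemma 3.3 and (4) give $u^{M,N}(G)\ge\gamma-(\gamma-c)\theta_M>c$. ∎

### D. Structure of Minimax Policies

Define

$$
J_M=M+\frac{1+a_M}{a_M-a_{M+1}},\qquad M^*=\min\{M\ge0:\ hJ_M\ge c-g^*\}. \tag{7}
$$

The numbers $J_M$ depend only on $\rho$, and $M^*$ is finite because $J_M>M$. Let $\pi^*$ be the always-on policy if $c\le g^*$, and the $(M^*,M^*+n^*)$-policy if $c>g^*$. We can now state the main result.

**Theorem 3:** The policy $\pi^*$ is minimax, and

$$
\min_\pi\ \sup_{G\in\mathcal G}u^\pi(G)=\sup_{G\in\mathcal G}\ \inf_\pi u^\pi(G)=w^*. \tag{8}
$$

(i) If $c\le g^*$, then $w^*=c$.

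(ii) If $c>g^*$, then $w^*=w(M^*,n^*)<c$. In this case an $(M,N)$-policy is minimax if and only if $w(M,N-M)=w^*$. In particular, $N-M$ must minimize $g$.

*Proof:* We have

$$
w(M,n^*)=c-\frac{c-g^*-hM}{1+a_M}. \tag{9}
$$

If $c\le g^*$, this is at least $c$. Then $w^*=c$, which is the net cost of $\pi^*$.

Let $c>g^*$, and put $\Delta_M=a_M-a_{M+1}>0$. By (9), $w(M,n^*)\le w(M+1,n^*)$ if and only if $c-g^*\le hJ_M$. By strict convexity of $a_i$,

$$
J_{M+1}-J_M=(1+a_{M+1})\Big(\frac1{\Delta_{M+1}}-\frac1{\Delta_M}\Big)>0 .
$$

Hence $M^*$ minimizes $w(\cdot,n^*)$, and $w^*=w(M^*,n^*)\le w(0,n^*)<c$. By (9), $hM^*+g^*<c$, so Theorem 1 applies to $\pi^*$.

In both cases, using Theorem 2(i) with $p\to0$ for the last step,

$$
w^*\ge\sup_Gu^{\pi^*}(G)\ge\inf_\pi\sup_Gu^\pi(G)\ge\sup_Gu(G)\ge w^* .
$$

This proves (8). The characterization in (ii) follows from Theorem 2(ii) and (iii). ∎

Since $J_0=\rho/(\rho-1+e^{-\rho})$, the policy $\pi^*$ stops with customers still in service exactly when

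$$
c>g^*+\frac{h\rho}{\rho-1+e^{-\rho}} .
$$

For example, for $\lambda=2$, $\mu=h=1$, $c=100$ and $s=200$, it is the $(11,39)$-policy, and $w^*\approx48.84$.

A loose bound on the variance does little to improve the guarantee.

**Corollary 1:** Restrict $\mathcal G$ to the distributions with variance at most $b/\mu^2$, where $b\ge1$. Then the minimax net cost lies between $\frac{b+1}{b+3}w^*$ and $w^*$.

*Proof:* For $p\le1/2$, the variance of $H_p$ is $(2/p+2/q-7)/\mu^2\le(2/p-3)/\mu^2$. Apply Theorem 2(i) with $p=2/(b+3)$. ∎

## IV. Comparison with Policies Designed for One Distribution

### A. The Policy Designed for Exponential Service

By (3), the inequality $c\le g^*$ is equivalent to $\Phi(c)\le\lambda s$, that is, to $c\le g(\lfloor c/h\rfloor+1)$. This is the condition of [5, Corollary 6] under which always running the exponential system is optimal. When it holds, the cost of that policy does not depend on $G$. When it fails, the best $(M,N)$-policy is optimal for exponential service [5], and we can bound the damage done by a wrong distributional assumption.

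**Theorem 4:** Let $c>g^*$. Suppose that the $(M,N)$-policy is best among two-threshold policies for exponential service, where it has net cost $\eta$. Then

$$
\sup_{G\in\mathcal G}u^{M,N}(G)\le2\eta\le2w^* .
$$

For every $\kappa<2$ there are parameters for which the supremum exceeds $\kappa w^*$.

*Proof:* By Theorem 3, $\eta\le w^*<c$. For exponential service, the mean passage time from $i+1$ to $i$ is $a_i/\lambda$ by Lemma 3.4. By the renewal-reward theorem, the $(M',N')$-policy therefore has net cost

$$
\frac{\lambda s+\sum_{i=M'}^{N'-1}(hi+ca_i)}{\sum_{i=M'}^{N'-1}(1+a_i)} .
$$

Put $\varphi(i)=hi-\eta+a_i(c-\eta)$. The optimality of $(M,N)$ means that

$$
\lambda s+\sum_{i=M'}^{N'-1}\varphi(i)\ge0\quad\text{for all }M'<N', \tag{10}
$$

with equality at $(M,N)$.

Dropping the positive terms $a_i(c-\eta)$ from the equality gives

$$
hM+g(N-M)<\eta . \tag{11}
$$

Next, $\varphi(M)\le0$. For $N=M+1$ this follows from the equality, and otherwise it follows by comparing the equality with (10) at $(M+1,N)$. Dividing by $1+a_M$ gives $\theta_Mc+(1-\theta_M)hM\le\eta$. By Theorem 1 and (11), for every $G$,

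$$
u^{M,N}(G)\le w(M,N-M)\le\eta+g(N-M)\le2\eta .
$$

For sharpness, take an integer $k\ge2$ and

$$
\lambda=h=1,\quad s=k^2/2,\qquad\text{so that}\quad n^*=k,\quad g^*=k-\tfrac12 . \tag{12}
$$

Let $c=(k-1)/\rho$ and $\rho\to0$. Then $a_0c\to k-1$, while $\eta>k-\frac12$ by (11). Thus $\varphi(0)<0$ for small $\rho$.

If $M\ge1$, then convexity of $\varphi$ and $\varphi(M)\le0$ give $\varphi(i)<0$ for all $i<M$, so (10) fails at $(0,N)$. Hence $M=0$. By Theorem 2(ii), the worst-case net cost is

$$
w(0,N)\ge\theta_0c+(1-\theta_0)g^*\longrightarrow2k-\tfrac32 .
$$

On the other hand, with $m=\lceil\sqrt k\,\rceil$, Lemma 3.2(b) gives

$$
w^*\le w(m-1,k)\le\frac{k-1}m+m-1+g^*\le k+2\sqrt k .
$$

The ratio of these two bounds tends to $2$ as $k\to\infty$. ∎

### B. Policies That Know the Distribution and the Service Times

The minimax policy is designed for the worst distribution. The next theorem limits what it loses on any other.

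**Theorem 5:** For all parameters and all $G\in\mathcal G$,

$$
\tilde u(G)\le u(G)\le u^{\pi^*}(G)\le w^*\le\sqrt3\,\tilde u(G).
$$

For every $\kappa<\sqrt3$ there are parameters and a distribution $G\in\mathcal G$ with $u^{\pi^*}(G)>\kappa\,u(G)$.

We first prove a lower bound for informed policies and then compare it with $w^*$.

**Lemma 4.1:** If $0\le\ell\le c$ and $\Phi(\ell)\le\lambda s+\rho(c-\ell)$, then $\tilde u(G)\ge\ell$ for all $G\in\mathcal G$.

*Proof:* Take an informed policy of finite cost, and now let $x_i=E\int_0^tI\{X=i,\ \delta=0\}\,dr$. In each off period at most one arrival finds $i$ customers, so $\lambda x_i\le EK(t)+1$.

Fix $k\ge1$, and consider the customers who arrive by time $t$ and find the system off with fewer than $k$ customers. A service time is independent of the state that its customer finds, so their expected total work is $\rho\sum_{i<k}x_i$. At most $k$ of them are ever present together, because the last to arrive finds all the others. They therefore receive at most $kU_1(t)$ units of service, and

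$$
\rho\sum_{i<k}x_i\le kEU_1(t)+EW(t).
$$

Thus $\sum_{i<k}x_i\le k\beta$ for all $k\ge1$, where

$$
\beta=\min\Big\{\frac{EK(t)+1}\lambda,\ \frac{EU_1(t)+EW(t)}\rho\Big\}.
$$

The weights $(\ell-hi)^+$ are nonincreasing and eventually zero. Summation by parts gives

$$
\sum_i(\ell-hi)x_i\le\Phi(\ell)\beta\le s\,(EK(t)+1)+(c-\ell)\big(EU_1(t)+EW(t)\big).
$$

Equivalently, $ED(t)-\ell t\ge-s-(c-\ell)EW(t)$. Lemma 3.1 completes the proof. ∎

**Corollary 2:** For each $G\in\mathcal G$, the always-on policy is average-cost optimal if and only if $c\le g^*$. The same is true within the class of informed policies.

*Proof:* If $c\le g^*$, apply Lemma 4.1 with $\ell=c$. If $c>g^*$, then $u^{\pi^*}(G)\le w^*<c$. ∎

**Lemma 4.2:** Let $c>g^*$, and let $\ell\in(g^*,c)$ be the unique solution of $\Phi(\ell)=\lambda s+\rho(c-\ell)$. Then $w^*\le\sqrt3\,\ell$.

*Proof:* Choose the unit of cost so that $h=1$. Write

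$$
w=w^*,\qquad b=\frac{w-g^*}2>0,\qquad y=w-b=g^*+b,\qquad m=\lceil b\rceil .
$$

The inequality $w\le w(m-1,n^*)$ is equivalent to $2b-m+1\le a_{m-1}(c-w)$, whose left side is positive. By Lemma 3.2,

$$
\frac{\rho}{a_{m-1}}=m(1-\theta_m)\ge m\Big(1-\frac{\rho}{m+1}\Big).
$$

Hence $\rho(c-w)\ge m(2b-m+1)\big(1-\rho/(m+1)\big)$. Now $m(2b-m+1)=2\Phi(b)$, and

$$
m(2b-m+1)-(m+1)b=(m-1)(b-m)\le0 .
$$

So $\rho(c-w)\ge2\Phi(b)-\rho b$, that is,

$$
\rho(c-y)\ge2\Phi(b). \tag{13}
$$

Suppose first that $\ell\le y$. Since $g^*+2b=w$, inequality (13) and Lemma 3.2(c) give

$$
\Phi(\ell)\ge\Phi(g^*)+2\Phi(b)\ge3\Phi(w/3)\ge\Phi(w/\sqrt3).
$$

Thus $\ell\ge w/\sqrt3$.

Suppose next that $y<\ell<w$. Since $c\ge w$, we have $(c-\ell)/(c-y)\ge(w-\ell)/b$. Since $b<\ell$, we have $\Phi(b)\ge b^2\Phi(\ell)/\ell^2$. By (13),

$$
\Phi(\ell)\ge\rho(c-\ell)\ge\frac{2\Phi(b)(w-\ell)}b\ge\frac{2b(w-\ell)}{\ell^2}\,\Phi(\ell).
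$$

As $b>w-\ell$, it follows that $\ell^2\ge2(w-\ell)^2$. So $w\le(1+1/\sqrt2)\,\ell<\sqrt3\,\ell$.

The remaining case $\ell\ge w$ is trivial. ∎

*Proof of Theorem 5:* The chain of inequalities follows from Theorem 3, together with Corollary 2 if $c\le g^*$ and with Lemmas 4.1 and 4.2 if $c>g^*$.

For sharpness, take the parameters (12) and $c=k^2/\rho$. Fix $\varepsilon\in(0,1)$, and let $G$ be uniform on $[(1-\varepsilon)\rho,(1+\varepsilon)\rho]$. Its mean is $\rho=1/\mu$. As $\rho\to0$, formulas (2) and (7) give $\rho J_M\to(M+1)(M+2)$, while $\rho(c-g^*)\to k^2$. So for small $\rho$, the policy $\pi^*$ is the $(k-1,2k-1)$-policy, for which $\gamma=2k-\frac32$.

Under $\pi^*$, at each start-up at least $k$ customers have had no service. Every on period therefore lasts at least $(1-\varepsilon)\rho$, and $U_1(t)\ge(1-\varepsilon)\rho\,(K(t)-1)$. Counting arrivals in off periods gives $EU_0(t)\le kEK(t)+2k-1$. Hence

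$$
\liminf_{t\to\infty}\frac{EU_1(t)}t\ge\frac{(1-\varepsilon)\rho}{k+\rho}.
$$

By the equality case of Lemma 3.3,

$$
\liminf_{\rho\to0}u^{\pi^*}(G)\ge(3-\varepsilon)k-\tfrac32 .
$$

Now consider the $(0,n)$-policy with $n=\lceil\sqrt3\,k\rceil$. Replacing all service times by $(1+\varepsilon)\rho$ can only lengthen an on period. It turns the on period into an $M/D/\infty$ busy period, whose mean is $e^{(1+\varepsilon)\rho}-1$. Off periods have mean $n$, so

$$
u(G)\le g(n)+\frac{c\,(e^{(1+\varepsilon)\rho}-1)}n\longrightarrow\frac{(\frac32+\varepsilon)k^2}n+\frac{n-1}2\le(\sqrt3+\varepsilon)k .
$$

The ratio of the two bounds tends to $\sqrt3$ as $k\to\infty$ and $\varepsilon\to0$. ∎

## V. Conclusions

The policies that Feinberg and Zhang found optimal for exponential service keep their form when only the mean service time is known. Among policies that do not see service times in advance, the always-on policy is minimax if $c\le g^*$, and the $(M^*,M^*+n^*)$-policy is minimax otherwise. The gap $n^*$ depends only on $\lambda s/h$, and the lower threshold is given by (7).

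The worst-case net cost of the thresholds designed for exponential service can be nearly twice the minimax value, and never more than twice. The minimax policy need not be optimal for a particular distribution. Its net cost is, however, always within the sharp factor $\sqrt3$ of the optimum, even against a controller who knows the distribution and sees each service time on arrival.
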